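\documentclass[english,notitlepage]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{counter}{Counterexample}
\newcommand{\pr}[1]{^{\downarrow #1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\Top}{Top}

\begin{document}
\begin{frontmatter}

\title{A converse to the principle of optimality for Valuation-Based
Systems with hard constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generic dynamic programming constructs solutions in a valuation algebra
without reference to an objective function. Roca-Lacostena, Cerquides and
Pouly showed that its correctness is governed by a property called piecewise
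completability. We determine what kind of problem can have that property, in
algebras that express all hard constraints, with natural solvability axioms,
over an unlimited supply of finite-valued variables.

If the algorithm for one solution meets its completability condition, then
every valuation can be replaced, once and for all, by a table over one
selective semiring, so that in every solvable instance all optimal tuples are
solutions. If the algorithm for all solutions meets its condition, the optimal
tuples are exactly the solutions. If moreover independent solvable problems
are jointly solvable, the semiring can be taken to be max-plus over an ordered
abelian group, and every exact sampler by traceback draws from a product of
weights restricted to the optima. For algebras induced by a commutative
semiring, we classify the solution concepts whose solutions can all be
constructed in this way: they correspond to the weakly cancellative selective
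quotients of the semiring.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Dynamic programming solves a large problem by tabulating answers to small ones
and then tracing back through the tables. Bellman \cite{Bellman} justified it
by the principle of optimality, which says that what remains of an optimal
policy is optimal for what remains of the problem. The argument starts from an
objective and arrives at an algorithm.

Later work asked how little the argument needs. Mitten \cite{Mitten} isolated
monotonicity. Karp and Held \cite{KarpHeld} and Ibaraki \cite{Ibaraki}
characterized the discrete decision processes that have monotone sequential
representations, and Bertel\`e and Brioschi \cite{Bertele} treated problems
without a sequential structure. Shenoy \cite{Shenoy} gave axioms for tables
with values in an ordered set. In all these works, as in recent ones such as
\cite{Rosas}, an ordered set of values is part of the model.

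Pouly and Kohlas \cite{PK} removed it. Their valuations are abstract objects
that can be combined and projected, and solutions are specified by an
\emph{extension system}, which says how a partial solution may be continued.
Roca-Lacostena, Cerquides and Pouly \cite{RCP} corrected this theory and found
the condition that makes traceback work, \emph{piecewise completability}: an
extension computed from one factor must remain valid after multiplication by
any other. They verified it for optimization over selective semirings. The
condition does not say which other notions of solution, if any, can be
constructed.

In this paper we answer that question for algebras in which arbitrary hard
constraints can be imposed. The hypotheses are
Assumption~\ref{ass:variables} and Definition~\ref{def:constraints}. They
mention no order and do not require valuations to be tables. Under them the
principle of optimality has a converse, which starts from the algorithm and
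arrives at an objective.

\begin{itemize}
\item If the system has the completability needed to find one solution, there
is an objective over a selective semiring whose optima are solutions in every
solvable instance (Theorem~\ref{thm:one}). It is defined factor by factor and
preserves all join trees.
\item If it has the completability needed to find all solutions, optima and
solutions coincide. If it also has no zero divisors, the objective is additive
over an ordered abelian group (Theorem~\ref{thm:all}).
\item In the absence of zero divisors, every exact sampler by traceback draws
from a product of local weights restricted to the optima
(Theorem~\ref{thm:sample}).
\item If the algebra is induced by a commutative semiring, the objective comes
from a semiring homomorphism (Theorem~\ref{thm:semiring}).
\end{itemize}

Thus, among systems with hard constraints, the selective semirings treated as
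a special case in \cite{PK,RCP} are universal
(Corollary~\ref{cor:universal}). These are existence results, and we make no
claim about the cost of computing the objective.

The closest precedents are in decision theory. Hammond \cite{Hammond} and
Huntley and Troffaes \cite{HT} showed that if the solution of a decision
subtree never depends on the surrounding tree, then choice maximizes a total
preorder and obeys an independence principle; see also Arrow \cite{Arrow}. Our
result on all solutions is a counterpart of theirs for valuation algebras. Our
result on sampling uses Luce's ratio argument \cite{Luce}, and is related to
characterizations of logit choice by separability \cite{SSTW}. The result on
one solution, which is the main one, needs a different method. There choice
need not maximize any preorder, and the pairwise decisions forced on the
algorithm can be cyclic (Counterexample~\ref{cnt:cycle}). We build the order
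by an induction that runs from long products down to short ones, followed by a
compactness argument.

Section~\ref{sec:background} reviews valuation algebras and completability.
Section~\ref{sec:constraints} introduces hard constraints and gives
counterexamples that delimit what can be proved. Section~\ref{sec:order}
builds the order, and Section~\ref{sec:main} derives the representation
theorems. Section~\ref{sec:semiring} treats semiring induced algebras, and
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

In this section we fix notation for valuations, and then recall the conditions
under which solutions can be constructed by traceback.

\subsection{Valuation algebras}

Each variable has a finite non-empty set of values, its \emph{frame}. For a
finite set $X$ of variables, $\Omega_X$ is the set of tuples on $X$, and
$\Omega_\emptyset=\{\diamond\}$. We write $\x\pr{Y}$ for restriction and
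$\langle\x,\y\rangle$ for concatenation. In \cite{RCP} the set of variables is
finite. We want one objective for instances of every size, so we assume the
following throughout.

\begin{assumption}\label{ass:variables}
For each $m\geq1$, infinitely many variables have exactly $m$ values.
\end{assumption}

We can therefore always take a fresh variable and identify its frame with a
given finite non-empty set.

A \emph{valuation algebra} is a commutative monoid $(\Phi,\times,e)$ in which
each $\phi$ has a finite domain $d(\phi)$ of variables and, for each
$X\subseteq d(\phi)$, a projection $\phi\pr{X}$ with domain $X$. We require
$d(e)=\emptyset$, $d(\phi\times\psi)=d(\phi)\cup d(\psi)$,
$\phi\pr{d(\phi)}=\phi$, $(\phi\pr{Y})\pr{X}=\phi\pr{X}$ for $X\subseteq Y$,
and
\begin{equation}\label{eq:comb}
(\phi\times\psi)\pr{Z}=\phi\times\psi\pr{Z\cap d(\psi)}
\qquad\text{for } d(\phi)\subseteq Z\subseteq d(\phi)\cup d(\psi).
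\end{equation}

All our semirings are commutative, with $0\neq1$. A semiring $R$ induces a
valuation algebra $\Phi_R$ of \emph{tables} $\Omega_X\to R$, combined by
pointwise product and projected by summation \cite{KW}. It is \emph{selective}
if always $a+b\in\{a,b\}$. Equivalently, it is a totally ordered commutative
monoid with a least element $0$ that is absorbing, and $+$ is the maximum. It
is \emph{weakly cancellative} if $ac=bc\neq0$ implies $a=b$. For a totally
ordered abelian group $G$, the \emph{max-plus semiring}
$(G\cup\{-\infty\},\max,+)$ has both properties.

\subsection{Extension systems and completability}

An \emph{extension system} consists of sets
$W_\phi^X(\x)\subseteq\Omega_{d(\phi)-X}$, for $X\subseteq d(\phi)$ and
$\x\in\Omega_X$. The solutions of $\phi$ form the set
$c_\phi=W_\phi^\emptyset(\diamond)$, and the family $c$ is the \emph{solution
concept}. Of the properties used in \cite{PK,RCP} we require only two:
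\begin{description}
\item[E1] $c_{\phi\pr{X}}=\{\y\pr{X}\mid\y\in c_\phi\}$.
\item[E2] If $\x\in c_{\phi\pr{X}}$, then
$W_\phi^X(\x)=\{\z\mid\langle\x,\z\rangle\in c_\phi\}$.
\end{description}
A \emph{system} is a valuation algebra with an extension system. We call
$\phi$ \emph{solvable} if $c_\phi\neq\emptyset$.

\begin{defn}\label{def:completable}
A system is \emph{completable} if, whenever $\phi=\xi_1\times\xi_2$,
$X=d(\xi_1)$, $S=X\cap d(\xi_2)$ and $\x\in c_{\phi\pr{X}}$,
\[
\emptyset\neq W_{\xi_2}^{S}(\x\pr{S})\subseteq
\{\z\mid\langle\x,\z\rangle\in c_\phi\}.
\]
It is \emph{totally completable} if the inclusion is always an equality.
\end{defn}

These are the guaranteed non-empty and the total piecewise completability of
\cite{RCP}. The algorithms concerned first pass projections up a join tree,
and then descend it, extending the current tuple at each node. By
\cite[Section~5]{RCP}, completability ensures that
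\textsc{Single-Extend-To-Subtree}, which keeps one extension, returns a
solution. Total completability is necessary and sufficient for
\textsc{Extend-To-Subtree}, which keeps all extensions, to return all
solutions. A third algorithm requires \emph{projective completability}: a
solution of $\phi\pr{d(\xi_1)}$ and a solution of $\phi\pr{d(\xi_2)}$ that
agree on $S$ must together form a solution of $\phi$.

In the \emph{optimization system} of a selective semiring, $W_\phi^X(\x)$ is
the set of maximizers of $\z\mapsto\phi(\langle\x,\z\rangle)$. We make one
exception: a table that is identically $0$ has no extensions and no solutions.
This system is completable, and it is totally completable exactly when the
semiring is weakly cancellative \cite[Section~6]{RCP}.

\section{Solutions under hard constraints: definitions and
counterexamples}\label{sec:constraints}

We first say what it means for a system to express hard constraints and to
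have an objective. Then we give four counterexamples, which explain the
hypotheses and conclusions of the later theorems.

\subsection{Systems with constraints}

\begin{defn}\label{def:constraints}
A \emph{system with constraints} is a system that has, for each finite $X$ and
each $A\subseteq\Omega_X$, a valuation $[A]$ with domain $X$, such that:
\begin{description}
\item[H1] $[A]\times[B]=[A\bowtie B]$, where $\bowtie$ is the natural join,
and $\phi\times[\Omega_{d(\phi)}]=\phi$.
\item[H2] If distinct tuples of $A\subseteq\Omega_X$ have distinct
restrictions to $Y\subseteq X$, then $[A]\pr{Y}=[A\pr{Y}]$, and
$(\phi\times[A])\pr{Y}\times[A]=\phi\times[A]$ whenever $d(\phi)\subseteq X$.
\item[H3] Empty constraints are not solvable. Every factor of a solvable
valuation is solvable. If $\x\in c_\phi$, then $\phi\times[\{\x\}]$ is
solvable.
\end{description}
The system has \emph{no zero divisors} if the product of two solvable
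valuations with disjoint domains is always solvable.
\end{defn}

Axiom H2 says that nothing is lost by eliminating variables that are functions
of the remaining ones. Axioms H1 and H2 hold in every $\Phi_R$, with $[A]$ the
indicator table of $A$. They also hold for unnormalized belief functions, with
$[A]$ the mass function concentrated on $A$. The second clause of H3 is the
combination-breakability of \cite{RCP}. Every optimization system satisfies
H3.

\begin{defn}\label{def:objective}
An \emph{instance} is an expression
$\phi=\theta_1\times\dots\times\theta_k\times[A]$, where $k\geq1$ and $A$ is a
non-empty set of tuples on $d(\theta_1)\cup\dots\cup d(\theta_k)$. An
\emph{objective} consists of a selective semiring $T$ and a table
$h(\theta):\Omega_{d(\theta)}\to T$ for each $\theta\in\Phi$. The \emph{optima}
of the instance are the tuples $\x\in A$ that maximize
\[
\prod_{j=1}^k h(\theta_j)(\x\pr{d(\theta_j)})
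\]
over $A$. The objective is \emph{sound} if, in every solvable instance, all
optima are solutions. It is \emph{exact} if, in every solvable instance, the
optima are precisely the solutions.
\end{defn}

The table $h(\theta)$ is chosen before the instance and has the same domain as
$\theta$. Taking for $A$ the set of all tuples gives the unconstrained
products.

\subsection{Four counterexamples}

\begin{counter}\label{cnt:parity}
A totally completable system without constraints need not have a sound
objective, even for unconstrained products.
\end{counter}
\begin{proof}
Let a valuation be an integer-valued function $n$ on a finite set of
variables. Combination is addition, with missing values read as $0$, and
projection is restriction. The only solution gives a variable $u$ with $m$
values the value $n(u)\bmod m$. The only extension of any tuple is the
corresponding part of this solution. This system is totally completable. For a
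binary variable and $n=1$, we obtain a valuation $\theta$ with
$c_\theta=\{1\}$ and $c_{\theta\times\theta}=\{0\}$. But a maximizer of a table
also maximizes its square.
\end{proof}

The next two counterexamples share a construction. Let $E$ be a finite set and
let $R$ consist of the subsets of $E$ and an extra element $1$. The sum of two
subsets is their union, and $1+a=1$. The product of two subsets is
$0=\emptyset$, and $1\cdot a=a$. This is a semiring. Let $\gamma$ select a
non-empty subset $\gamma(s)$ of each non-empty $s\subseteq E$. Say that $a$
\emph{is good for} $s$ if $a=s=1$, or if $a\subseteq s$ are subsets and $a$
meets $\gamma(s)$. Nothing is good for $0$. Put
\[
c_\phi=\{\x\mid\phi(\x)\text{ is good for }\phi\pr{\emptyset}(\diamond)\}.
\]
A sum of entries of $\phi$ is good for the total exactly when one of its terms
is, so E1 holds. The solvable tables are those that are not identically $0$,
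and H3 holds. Extensions of partial solutions are defined by E2.

\begin{counter}\label{cnt:projective}
A projectively completable system with constraints need not have a sound
objective.
\end{counter}
\begin{proof}
We show that every $\gamma$ gives projective completability. Let
$\phi=\xi_1\times\xi_2$ have total $s$, and let $\x,\y$ be compatible solutions
of its two projections. Put $a=\xi_1(\x)$ and $b=\xi_2(\y)$. Let $a^*,b^*$ be
the values of $\xi_1\pr{S},\xi_2\pr{S}$ at $\x\pr{S}$. Then $ab^*$ and $a^*b$
are good for $s$. If $s=1$, it follows that $a=b=1$. Otherwise $a^*b^*$ is a
non-empty subset, so by symmetry we may suppose that $a^*=1$ and $b^*$ is a
subset. Then $ab^*\neq0$ forces $a=1$, and $ab=a^*b$ is good.

Now take $E=\mathbb Z_3$ and $\gamma(\{i,i+1\})=\{i\}$, and let
$\theta(i)=\{i\}$. The three two-element constraints would force
$h(\theta)(i)>h(\theta)(i+1)$ for all $i$.
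\end{proof}

\begin{counter}\label{cnt:cycle}
A completable system with constraints need not have an exact objective.
\end{counter}
\begin{proof}
Take $E=\mathbb Z_3\cup\{o\}$. If $o\notin s$, put $\gamma(s)=s$. If $o\in s$,
obtain $\gamma(s)$ by deleting $i+1$ for each $i\in s\cap\mathbb Z_3$. Then
$\gamma(s')\cap s\subseteq\gamma(s)$ whenever $s\subseteq s'$. Also, each
non-empty $b\subseteq E$ has an element $w(b)$ that lies in $\gamma(s)$
whenever $b\subseteq s$ and $\gamma(s)$ meets $b$. Indeed, take $o$ if
$o\in b$, take $i$ if $b$ is $\{i\}$ or $\{i,i+1\}$, and take any element if
$b=\mathbb Z_3$. If a tuple is not a partial solution and its row of the table
sums to a non-empty subset $b$, let its extensions be the entries that contain
$w(b)$. Let all remaining extension sets be empty.

In Definition~\ref{def:completable}, let $s$ be the total of $\phi$, let
$a=\xi_1(\x)$ and let $b=\xi_2\pr{S}(\x\pr{S})$. Then $ab$ is good for $s$. If
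$b=1$, the extensions are the entries equal to $1$, and they give the value
$ab$. Otherwise $a=1$ and $b\subseteq s\subseteq E$. If $\x\pr{S}$ is not a
partial solution of $\xi_2$, the extensions are good by the choice of $w(b)$.
If it is, the total $s'$ of $\xi_2$ is a subset containing $s$, and entries of
the row that are good for $s'$ are good for $s$. So the system is completable.

Let $\theta(i)=\{i\}$ for $i\in E$. Under the constraint $\{i,i+1\}$ both
values are solutions. Under $\{i,i+1,o\}$ the value $i$ is a solution and
$i+1$ is not. No order produces both answers.
\end{proof}

In this system, an algorithm that must commit to $i$ or $i+1$ without knowing
whether $o$ is available has to choose $i$. Its forced choices form a cycle.

\begin{counter}\label{cnt:group}
A system with constraints can be totally completable, or completable with no
zero divisors, and have no sound objective in any max-plus semiring.
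\end{counter}
\begin{proof}
We use a failure of double cancellation, as in measurement theory \cite{KLST}.
Take generators $b_1<b_2<b_3<a_1<a_2<a_3<1$, and let every product of three of
them be $0$. Between $0$ and $b_1$ place first the products $b_ib_j$, then the
$a_ib_j$, and then the $a_ia_j$. Products of the first and last kinds depend
only on $i+j$ and increase with it. The $a_ib_j$ are ordered as the entries
$(i,j)$ of
\[
\begin{pmatrix}1&2&5\\3&6&7\\4&8&9\end{pmatrix}.
\]
Rows and columns increase strictly, so this is a weakly cancellative selective
semiring. In its optimization system take the tables $(a_i)$ and $(b_j)$ on
two variables. We have $a_2b_1>a_1b_2$, $a_3b_2>a_2b_3$ and $a_1b_3>a_3b_1$.
Using two-element constraints, sound max-plus tables $(\alpha_i)$ and
$(\beta_j)$ would satisfy
\[
\alpha_2+\beta_1>\alpha_1+\beta_2,\qquad
\alpha_3+\beta_2>\alpha_2+\beta_3,\qquad
\alpha_1+\beta_3>\alpha_3+\beta_1.
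\]
All six values would be finite, and adding gives a contradiction. Adjoining a
new zero below the old one gives a completable example with no zero divisors.
\end{proof}

\section{Building an order from an extension system}\label{sec:order}

Fix a completable system with constraints. We first use constraints to make
the system choose among arbitrary alternatives. Then we turn its choices into
an order that is compatible with combination.

\subsection{Menus}

Let $d(\theta)\subseteq X$, let $Z$ be disjoint from $X$, and let
$f:\Omega_Z\to\Omega_X$ have graph $\Gamma_f\subseteq\Omega_{Z\cup X}$. The
\emph{copy} of $\theta$ along $f$ is
\[
\theta^f=(\theta\times[\Gamma_f])\pr{Z}.
\]
For tables this is composition with $f$. Its formal properties are collected
in Lemma~\ref{lem:copies} in the appendix.

For a list $N=(\theta_1,\dots,\theta_k)$, possibly empty and possibly with
repetitions, put
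$\Omega_N=\Omega_{d(\theta_1)}\times\dots\times\Omega_{d(\theta_k)}$. The
coordinates of a \emph{point} of $\Omega_N$ are independent, even when the
domains overlap. A \emph{menu} is a non-empty set $A\subseteq\Omega_N$. We
write $NN'$ for the concatenation of two lists.

\begin{defn}
A \emph{realization} of the menu $A$ is a valuation
$\eta=[K]\times\theta_1'\times\dots\times\theta_k'$ with $K\subseteq\Omega_Z$,
subject to the following. Each $\theta_j'$ has domain $Z_j\subseteq Z$ and is
either a copy of $\theta_j$ along a map
$f_j:\Omega_{Z_j}\to\Omega_{d(\theta_j)}$, or $\theta_j$ itself, with $f_j$
the identity. The map $f(\z)=(f_j(\z\pr{Z_j}))_j$ is a bijection from $K$ onto
$A$.
\end{defn}

Every menu has a realization on one fresh variable with frame $A$. Every
instance is a realization of a menu.

\begin{lem}\label{lem:menus}
The set $C(A)=f(c_\eta)$ is contained in $A$ and does not depend on the
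realization.
\end{lem}
\begin{proof}
Take a fresh variable $t$ with frame $A$ and let $g:A\to K$ invert $f$. By
parts 2--4 of Lemma~\ref{lem:copies}, $\eta^g$ is the product of
$[\Omega_{\{t\}}]$ and the copies of the $\theta_j$ along the coordinate maps
of $A$. This does not depend on the realization, and two realizations can use
the same $t$. By part 5, $f(c_\eta)=c_{\eta^g}$.
\end{proof}

In particular $C$ commutes with permutations of the list. Call a point $p$
\emph{feasible} if $C(\{p\})\neq\emptyset$. The second property below is
Chernoff's axiom of choice theory \cite{Chernoff}.

\begin{lem}\label{lem:choice}
\begin{enumerate}
\item $C(A)$ consists of feasible points, and it is non-empty if $A$ contains a
feasible point. If $(p,r)$ is feasible, so is $p$.
\item If $B\subseteq A$ are menus, then $C(A)\cap B\subseteq C(B)$.
\item Each menu $B\subseteq\Omega_N$ has a set $W(B)$ with the following
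property. For every list $N'$, point $r\in\Omega_{N'}$ and menu
$A\subseteq\Omega_{NN'}$ such that $B\times\{r\}$ is contained in $A$ and meets
$C(A)$,
\[
\emptyset\neq W(B)\times\{r\}\subseteq C(A)\cap(B\times\{r\}).
\]
If the system is totally completable, the inclusion is an equality.
\end{enumerate}
\end{lem}
\begin{proof}
1. If $\eta$ realizes $A$ and $\z\in K$, then $\eta\times[\{\z\}]$ realizes
$\{f(\z)\}$. A realization of $\{(p,r)\}$ has a realization of $\{p\}$ as a
factor. All three claims now follow from H3.

2. Take a fresh variable $y$ with frame $\Omega_N$, and let $\nu$ be the
product of the copies of the $\theta_j$ along the coordinate maps. Take a fresh
binary variable $s$. Let $K$ consist of the pairs $(s,y)=(1,p)$ with $p\in B$
and $(0,p)$ with $p\in A-B$. Then $\xi=[K]\times\nu$ realizes $A$, and
$\phi=[s=1]\times\xi$ realizes $B$. Let $p\in C(A)\cap B$. By E2,
$p\in W_\xi^{\{s\}}(1)$. By part 1, $\phi$ is solvable. Its solutions have
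$s=1$, so $1\in c_{\phi\pr{\{s\}}}$. Completability gives $(1,p)\in c_\phi$,
that is, $p\in C(B)$.

3. Keep $y$ and $\nu$, and let $s$ now have frame $\Omega_N\cup\{*\}$. Put
\[
\xi_2=[K_2]\times\nu,\qquad
K_2=\{(p,p)\mid p\in\Omega_N\}\cup\{(*,p)\mid p\in B\}.
\]
Thus $s$ either dictates $y$ or asks for some element of $B$. Define
$W(B)=W_{\xi_2}^{\{s\}}(*)$. Nothing so far depends on $N'$, $r$ or $A$.

Given these, take a fresh variable $z$ with frame
$(A-(B\times\{r\}))\cup\{(*,r)\}$. Let $\xi_1$, with domain $\{z,s\}$, be the
product of the constraint that $s$ is the first component of $z$ and the
copies of the members of $N'$ along the second component of $z$. Then
$\phi=\xi_1\times\xi_2$ realizes $A$. The tuples that correspond to
$B\times\{r\}$ are those that extend $\x=(z\mapsto(*,r),\,s\mapsto*)$. Since
$C(A)$ meets $B\times\{r\}$, we have $\x\in c_{\phi\pr{\{z,s\}}}$. The claim is
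Definition~\ref{def:completable} applied to $\x$.
\end{proof}

Call $w\in B$ \emph{safe for $B$} if $(w,r)\in C(A)$ for all $N',r,A$ as in
part 3. Every menu has a safe point. If such $N',r,A$ exist, any element of
$W(B)$ will do, and otherwise the condition is void.

\subsection{The ordering lemma}

One could rank the points of $\Omega_N$ by removing the chosen ones, then the
ones chosen from the rest, and so on. This may tie two points that a longer
list separates, which would violate monotonicity. We therefore rank longer
lists first, and remove a chosen point only if it is also best in all of them.

For a total preorder $\preceq$, write $\sim$ for its equivalence and $\max B$
for the set of greatest elements of $B$.

\begin{lem}\label{lem:order}
There are total preorders $\preceq$ on the sets $\Omega_N$ such that:
\begin{description}
\item[O1] Permuting a list, and the coordinates with it, preserves $\preceq$.
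\item[O2] If $p\preceq q$, then $(p,r)\preceq(q,r)$.
\item[O3] Infeasible points are equivalent and lie strictly below feasible
ones.
\item[O4] If $B$ contains a feasible point, then $\max B\subseteq C(B)$.
\item[O5] If $w$ is safe for $B$, then $(w,r)\in\max(B\times\{r\})$ for every
point $r$ of every list. In particular $w\in\max B$.
\end{description}
If the system is totally completable, equality holds in O4.
\end{lem}
\begin{proof}
Fix $n$. We first construct preorders on all lists of length at most $n$, by
downward induction on the length. Let $N$ be such a list, and suppose that the
longer ones have been treated. For a menu $A\subseteq\Omega_N$, let $\Top(A)$
be the set of $p\in C(A)$ such that
\begin{equation}\label{eq:top}
(a,u)\preceq(p,u)\text{ in }\Omega_{N\theta}
\qquad\text{for all }a\in A,\ \theta\in\Phi,\ u\in\Omega_{d(\theta)}.
\end{equation}
If $N$ has length $n$, condition \eqref{eq:top} is omitted.

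Suppose that $A$ contains a feasible point, and let $w$ be safe for $A$. Then
$C(A)\neq\emptyset$, so $w\in C(A)$. Also $w$ satisfies \eqref{eq:top}, by O5
for the lists $N\theta$. Hence $\Top(A)\neq\emptyset$.

Put $A_0=\Omega_N$, and put $A_{i+1}=A_i-\Top(A_i)$ as long as $A_i$ contains a
feasible point. Only feasible points are removed, so the process ends with the
set of infeasible points. Rank the layers $\Top(A_0),\Top(A_1),\dots$ in
decreasing order, with the infeasible points last. This gives O3. The
construction makes no choices, so O1 follows from O1 for longer lists.

For O2 it suffices to append one valuation. Let $p\preceq q$. If $q$ is
feasible, then $q\in\Top(A_i)$ and $p\in A_i$ for some $i$, and \eqref{eq:top}
applies. Otherwise $p$ and $q$ are infeasible, so $(p,u)$ and $(q,u)$ are
infeasible and equivalent.

For O4 let $q\in\max B$. It is feasible, so $q\in\Top(A_i)\subseteq C(A_i)$
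and $B\subseteq A_i$ for some $i$. Part 2 of Lemma~\ref{lem:choice} gives
$q\in C(B)$.

For O5 let $N=N_1N_2$, let $w$ be safe for $B\subseteq\Omega_{N_1}$, and let
$r\in\Omega_{N_2}$. By O3 we may suppose that $B\times\{r\}$ contains a
feasible point. Take $(b,r)\in\max(B\times\{r\})$. For some $i$ we have
$(b,r)\in\Top(A_i)$ and $B\times\{r\}\subseteq A_i$. Since $w$ is safe,
$(w,r)\in C(A_i)$. If $N$ has length less than $n$, then for all $a,\theta,u$
as in \eqref{eq:top} with $A=A_i$,
\[
(a,u)\preceq(b,r,u)\preceq(w,r,u).
\]
The first step holds because $(b,r)\in\Top(A_i)$, and the second is O5 for
$N\theta$. So $(w,r)\in\Top(A_i)$, and $(w,r)\sim(b,r)$. This completes the
induction.

Call the resulting preorders $\preceq_n$. Fix a non-principal ultrafilter on
the natural numbers, and put $p\preceq q$ if the set of $n$ with $p\preceq_nq$
belongs to it. Each $\Omega_N$ is finite, so on any finite collection of lists
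$\preceq$ agrees with some $\preceq_n$. Each case of O1--O5 involves at most
two lists. Hence all five properties hold for $\preceq$.

Finally, let the system be totally completable and let $B$ contain a feasible
point. Part 3 of Lemma~\ref{lem:choice}, with $N'$ empty and $A=B$, gives
$W(B)=C(B)$. So all points of $C(B)$ are safe, and O5 gives
$C(B)\subseteq\max B$.
\end{proof}

\section{Necessary and sufficient conditions for dynamic
programming}\label{sec:main}

We now assemble the preorders into one semiring. We treat in turn the
construction of one solution, of all solutions, and of a random solution.

\subsection{Finding one solution}

\begin{thm}\label{thm:one}
Every completable system with constraints has a sound objective. If the system
is totally completable, it has an exact objective.
\end{thm}
\begin{proof}
An \emph{atom} is a pair $(\theta,\x)$ with $\x\in\Omega_{d(\theta)}$. Let $M$
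be the free commutative monoid on the atoms. The \emph{degree} of a monomial
is the multiset of valuations in it. Fix a linear order on $\Phi$, and compare
two degrees by their multiplicities at the greatest valuation where they
differ. Adding the same degree to both preserves this comparison.

A point $p\in\Omega_N$ defines the monomial $\prod_j(\theta_j,p_j)$, and every
monomial of that degree arises in this way. Two points define the same
monomial only if they differ by a permutation $\sigma$ that fixes the list
$N$. Such points are equivalent. Indeed, by O1, $p\prec\sigma p$ would give
$p\prec\sigma p\prec\sigma^2p\prec\dots\prec p$, and likewise for the reverse
inequality. So $\preceq$ is well defined on the monomials of each degree.

Order $M$ first by degree and then by $\preceq$. By O2 this total preorder is
compatible with multiplication. Let $T$ be $M/{\sim}$ with a new least
absorbing element $0$. It is a selective semiring. Let $h(\theta)(\x)$ be the
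class of the atom $(\theta,\x)$.

An instance realizes a menu $B$ of its list of factors. Its solutions
correspond to $C(B)$, and its optima to $\max B$. If it is solvable, $B$
contains a feasible point. Both claims now follow from Lemma~\ref{lem:order}.
\end{proof}

\subsection{Finding all solutions}

\begin{thm}\label{thm:all}
Consider a totally completable system with constraints and no zero divisors.
There are a totally ordered abelian group $G$ and tables
$h(\theta):\Omega_{d(\theta)}\to G\cup\{-\infty\}$ such that:
\begin{enumerate}
\item The solutions of any instance are the tuples of $A$ at which
$\sum_jh(\theta_j)$ is finite and attains its maximum over $A$.
\item Up to additive constants in $G$, we have
$h(\theta\times\psi)=h(\theta)+h(\psi)$ and
$h(\theta\pr{X})=h(\theta)\pr{X}$, where tables are projected by maximization.
\end{enumerate}
\end{thm}
\begin{proof}
1. Realize two feasible points $p$ and $r$ on different variables. The product
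realizes $\{(p,r)\}$, so $(p,r)$ is feasible. With part 1 of
Lemma~\ref{lem:choice}, a point of a non-empty list is therefore feasible
exactly when all its atoms are.

Let $p,q,r$ be feasible, with $B=\{p,q\}\subseteq\Omega_N$. Part 3 of
Lemma~\ref{lem:choice} gives $C(B\times\{r\})=C(B)\times\{r\}$. By equality in
O4, $(p,r)\preceq(q,r)$ if and only if $p\preceq q$. So the preorder of $M$ is
cancellative on the monomials in feasible atoms. It extends to the free
abelian group $L$ on these atoms, by declaring $m/m'\succeq1$ when
$m\succeq m'$. Let $L_0=\{m/m'\mid m\sim m'\}$ and $G=L/L_0$, written
additively. Let $h(\theta)(\x)$ be the class of $(\theta,\x)$ if this atom is
feasible, and $-\infty$ otherwise. The claim follows from O3, equality in O4,
and part 1 of Lemma~\ref{lem:choice}.

2. Let either $\eta=\theta\times\psi$ and $t=h(\theta)+h(\psi)$, or
$\eta=\theta\pr{X}$ and $t=h(\theta)\pr{X}$. By part 1, E1 and
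\eqref{eq:comb}, each of $h(\eta)(\x)$ and $t(\x)$ is finite exactly when
$\eta\times[\{\x\}]$ is solvable. Let $\x\neq\x'$ be two such tuples. On a
fresh binary variable let $\chi$ be the copy of $\eta$ along $0\mapsto\x'$,
$1\mapsto\x$, and put $K=\{\langle\x,0\rangle,\langle\x',1\rangle\}$. Then
$\eta\times\chi\times[K]$ realizes the menu $\{(\x,\x'),(\x',\x)\}$ of the list
$(\eta,\eta)$. Its two points are feasible and define the same monomial, so
both tuples of $K$ are solutions. By part 1,
\[
h(\eta)(\x)+h(\chi)(0)=h(\eta)(\x')+h(\chi)(1)>-\infty.
\]
Apply part 1 again, to the list $(\theta,\psi,\chi)$ in the first case. In the
second case apply it to $\theta\times\chi\times[K]$, which projects to
$\eta\times\chi\times[K]$. We obtain the same equation with $t$ in place of
$h(\eta)$. Hence $h(\eta)-t$ has the same value at $\x$ and $\x'$.
\end{proof}

So every message computed on a join tree corresponds to the max-plus message,
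up to a constant. If only finitely many valuations are used as factors, their
values generate a finitely generated ordered group, which embeds in a
lexicographically ordered $\mathbb R^m$ by Hahn's theorem \cite{Fuchs}. The
solutions are then the lexicographic optima of finitely many real additive
objectives.

The two theorems also limit what can be gained by encoding a problem in a
different algebra. A \emph{factored problem} is any set of factors with finite
domains, together with a set of desired tuples, on the union of the domains,
for each non-empty finite list of factors. An \emph{encoding} in a system
assigns to each factor a valuation with the same domain. It \emph{finds one
solution} if, for every list that has a desired tuple, the product is solvable
and all its solutions are desired. It \emph{finds all solutions} if the
solutions of the product are always exactly the desired tuples.

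\begin{cor}\label{cor:universal}
Let a factored problem be given.
\begin{enumerate}
\item It has an encoding that finds one solution in a completable system with
constraints if and only if it has one in the optimization system of a
selective semiring.
\item It has an encoding that finds all solutions in a totally completable
system with constraints and no zero divisors if and only if it has one in the
optimization system of a max-plus semiring.
\end{enumerate}
\end{cor}
\begin{proof}
These optimization systems have the stated properties. Conversely, compose the
encoding with the map $h$ of Theorem~\ref{thm:one} or~\ref{thm:all}. In the
first case, note that products of the tables constructed in the proof never
take the value $0$.
\end{proof}

\subsection{Sampling a solution}

Traceback can also choose its extensions at random. The next definition asks
that it then produce the intended distribution.

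\begin{defn}
A \emph{sampler} for a totally completable system gives a probability
distribution $Q_\phi^X(\cdot\mid\x)$ with support $W_\phi^X(\x)$, whenever that
set is non-empty. Put $P_\phi=Q_\phi^\emptyset(\cdot\mid\diamond)$. We require
that $P_{\phi\pr{X}}$ be the marginal of $P_\phi$ and that, in the situation of
Definition~\ref{def:completable},
\[
P_\phi(\langle\x,\z\rangle)=P_{\phi\pr{X}}(\x)\,Q_{\xi_2}^S(\z\mid\x\pr{S}).
\]
\end{defn}

\begin{thm}\label{thm:sample}
For every sampler of a totally completable system with constraints and no zero
divisors, there are tables $\omega(\theta):\Omega_{d(\theta)}\to\mathbb R_{>0}$
such that, in every solvable instance $\phi$, the distribution $P_\phi$ is
proportional to $\prod_j\omega(\theta_j)$ on the optima given by
Theorem~\ref{thm:all}, and is zero elsewhere.
\end{thm}
\begin{proof}
In the proof of part 5 of Lemma~\ref{lem:copies}, the distribution of
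$\eta\times[\Gamma_f]$ is supported on $\Gamma_f$, so $f$ carries $P_{\eta^f}$
to $P_\eta$. As in Lemma~\ref{lem:menus}, each menu $A$ with a feasible point
therefore has a distribution $P_A$ on $C(A)$, independent of the realization.
In part 3 of Lemma~\ref{lem:choice}, the distribution $P_A$ conditioned on
$B\times\{r\}$ is $Q_{\xi_2}^{\{s\}}(\cdot\mid*)$. It does not depend on
$N',r,A$, and so it equals $P_B$.

For feasible $p\sim q$ put $\rho(p,q)=P_{\{p,q\}}(p)/P_{\{p,q\}}(q)$. By the
previous paragraph, this is the ratio of the probabilities of $(p,r)$ and
$(q,r)$ in any menu where both are chosen. The menus $\{p,q,q'\}$ and
$\{p,q\}\times\{r\}$, with $q'\sim q$ and $r$ feasible, give
\[
\rho(p,q)\rho(q,q')=\rho(p,q'),\qquad \rho((p,r),(q,r))=\rho(p,q).
\]
Also $\rho$ is invariant under permutations. If $\sigma$ fixes the list and
has order $l$, then $\rho(p,\sigma p)^l=\rho(p,p)=1$, so $\rho(p,\sigma p)=1$.
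Hence $\rho$ depends only on monomials. By the two identities,
$m/m'\mapsto\rho(m,m')$ is a well-defined homomorphism from $L_0$ to the
multiplicative group $\mathbb R_{>0}$. That group is divisible, so the
homomorphism extends to $L$. Let $\omega(\theta)(\x)$ be its value on the atom
$(\theta,\x)$, or $1$ if the atom is infeasible. Any two solutions of an
instance then have probabilities in the required ratio.
\end{proof}

Conversely, any tables $h$ and $\omega$ can be sampled in this way. Use the
semiring of pairs of a value and a weight, in which a sum keeps the larger
value and adds the weights in case of a tie. This is the construction used to
count optimal solutions in \cite{BCL}. Table~\ref{tab:summary} summarizes the
results of this section.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.7cm}|p{3.6cm}|p{3.5cm}|}
\hline
\textbf{Hypothesis} & \textbf{Conclusion} & \textbf{Limit}\\
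\hline\hline
Projectively completable & No objective in general &
Counterexample~\ref{cnt:projective}\\
\hline
Completable & Sound objective & Need not be exact
(Counterexample~\ref{cnt:cycle})\\
\hline
Totally completable & Exact objective & Need not be max-plus
(Counterexample~\ref{cnt:group})\\
\hline
Totally completable, no zero divisors & Exact max-plus objective; samplers
have product form & Fails without constraints
(Counterexample~\ref{cnt:parity})\\
\hline
\end{tabular}
\caption{What each condition implies for a system with constraints.}
\label{tab:summary}
\end{table}

\section{Solution concepts on semiring induced valuation
algebras}\label{sec:semiring}

In \cite{PK,RCP} the semiring is assumed to be selective, and solutions are
defined to be maximizers. In this section both the semiring and the solution
concept are arbitrary, and we recover a selective semiring as a quotient. Since
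H1 and H2 hold in $\Phi_R$, only H3 has to be assumed. We exclude the
degenerate case in which nothing is solvable.

\begin{thm}\label{thm:semiring}
Let $R$ be a commutative semiring. Consider a completable extension system on
$\Phi_R$ that satisfies H3 and has a solvable valuation. There is a
homomorphism $v$ from $R$ onto a selective semiring $T$ such that:
\begin{enumerate}
\item A table $\phi$ is solvable if and only if $v\circ\phi$ is not
identically $0$. In that case all maximizers of $v\circ\phi$ are solutions.
\item If the system is totally completable, there are no other solutions, and
$T$ is weakly cancellative.
\end{enumerate}
The totally completable solution concepts of this kind correspond bijectively
to the congruences of $R$ with a weakly cancellative selective quotient.
\end{thm}
\begin{proof}
Regard a finite family in $R$ as a table on one variable, and say that a
position \emph{wins} if it is a solution. By part 5 of Lemma~\ref{lem:copies},
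this depends neither on the variable nor on the names of the positions. The
solutions of any table are the winners among its entries. Similarly, $C(A)$ is
the set of winners of the family $(\prod_j\theta_j(p_j))_{p\in A}$. We use two
rules.
\begin{description}
\item[R1] Positions with equal entries win together.
\item[R2] If the positions are grouped into blocks, and each block is replaced
by its sum, then a block wins exactly when one of its members did.
\end{description}
Rule R1 is invariance under renaming. For R2, multiply the table by the graph
of the map that sends a position to its block. The two projections of this
product are the old and the new family. Apply E1 and part 1 of
Lemma~\ref{lem:copies}.

Let $F\subseteq R$ be finite and contain $0$ and $1$. Let $\theta_F$ be the
table $(a,i)\mapsto a$ on a variable with frame $F\times\{1,2,3\}$, and take
$h$ from the proof of Theorem~\ref{thm:one}. By R1, two points of a list whose
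entries have the same product are both safe for the menu they form. By O5 they
are equivalent. Hence $\hat a=h(\theta_F)(a,i)$ does not depend on $i$, and
\begin{equation}\label{eq:prod}
\hat a\,\hat b=\widehat{ab}\;\hat1\qquad(a,b,ab\in F).
\end{equation}
We claim also that
\begin{equation}\label{eq:sum}
\widehat{a+b}=\max(\hat a,\hat b)\qquad(a,b,a+b\in F).
\end{equation}
Let $B=\{(a,1),(b,2),(a+b,3)\}$. In a menu containing $B\times\{r\}$, these
three points have entries $\lambda a$, $\lambda b$ and $\lambda a+\lambda b$
for some $\lambda$. Split the third into two positions. By R1 and R2, it wins
exactly when one of the first two does. So $(a+b,3)$ is safe for $B$, and so is
any point that is safe for $\{(a,1),(b,2)\}$. By O5 both belong to $\max B$,
which proves \eqref{eq:sum}.

For $a,b\in F$ put $a\leq_Fb$ if $\hat a\,\hat1^k\leq\hat b\,\hat1^k$ for some
$k$, and hence for all larger $k$. This is a total preorder on $F$. By
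\eqref{eq:prod} it is compatible with products that stay in $F$. By
\eqref{eq:sum}, a sum in $F$ is equivalent to its greater term. Choose an
ultrafilter on the sets $F$ that contains $\{F\mid F\supseteq F_0\}$ for each
finite $F_0$. Put $a\leq b$ if the set of $F$ with $a\leq_Fb$ belongs to it.
This total preorder on $R$ has the same two properties. Its equivalence is
therefore a congruence with selective quotient. Let $v:R\to T$ be the quotient
map.

Suppose that the family $(a,b)$ is solvable and $b\leq a$. Then
$\hat b\,\hat1^k\leq\hat a\,\hat1^k$ for some $F$ and $k$. Append $k$
coordinates with entry $1$ to the points $(a,1)$ and $(b,2)$. The resulting
menu has entries $(a,b)$, so by O4 the first position wins. If the system is
totally completable, the converse holds too: when the first position wins,
equality in O4 gives $\hat b\leq\hat a$ for every $F$ containing $a$ and $b$.

By R2, a table with total $s$ is solvable exactly when the family $(s)$ is. The
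family $(0)$ is an empty constraint, so it is not solvable. If $(s)$ is not
solvable, O3 gives $\hat s=\hat0$, and $v(s)=0$. If $(s)$ is solvable, so is
$(0,s)$. Its first position is infeasible and does not win, so $v(s)\neq0$ by
the previous paragraph. This proves the criterion for solvability, and shows
that $0\neq1$ in $T$.

Now let $\phi$ be solvable. If it has one entry there is nothing to prove.
Otherwise group its entries into $a=\phi(\x)$ and the sum $b$ of the others.
The tuple $\x$ maximizes $v\circ\phi$ exactly when $b\leq a$. By R2, maximizers
are solutions, and in the totally completable case solutions are maximizers.

In that case, suppose that $v(\lambda a)=v(\lambda b)\neq0$. Both positions of
$(\lambda a,\lambda b)$ win. This table is the product of the scalar $\lambda$
and the table $(a,b)$. By total completability both positions of $(a,b)$ win,
so $v(a)=v(b)$. Thus $T$ is weakly cancellative.

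Conversely, a homomorphism onto a weakly cancellative selective semiring $T$
induces a map $\Phi_R\to\Phi_T$ that preserves combination, projection and
constraints. Pulling back the optimization system gives a totally completable
system that satisfies H3. Its solution concept determines the congruence,
since $v(a)=v(b)$ exactly when both positions of $(a,b)$ win or neither does.
\end{proof}

\begin{cor}
Consider the completable extension systems on $\Phi_R$ that satisfy H3 and
have a solvable valuation.
\begin{enumerate}
\item If $R$ is a ring, there are none.
\item For probability potentials, where $R=(\mathbb R_{\geq0},+,\cdot)$, the
only solution concept is the support.
\item Let $R$ be the Pareto semiring of finite antichains of $\mathbb Z^m$,
whose operations keep the maximal elements of the union and of the Minkowski
sum. Every solution concept contains the optima of a fixed
translation-invariant total preorder on $\mathbb Z^m$. Every totally
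completable one consists of such optima.
\end{enumerate}
\end{cor}
\begin{proof}
In a ring, $v(1)+v(-1)=0$ would force $v(1)=0$. For probability potentials,
$v$ is monotone and $v(n)=1$ for all positive integers $n$. Given $a>0$, choose
$n$ with $1\leq na$ and $a\leq n$. Then $1\leq v(na)=v(a)\leq1$. So the support
consists of solutions, and H3 excludes all other tuples. In the Pareto
semiring the singletons form a group isomorphic to $\mathbb Z^m$, on which $v$
induces the preorder. An antichain is the sum of its singletons, so $v$
evaluates it by its best element.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Piecewise completability is stated without any order, yet in a system with
hard constraints it produces one. Constructing one solution reduces to
optimization over a selective semiring. Constructing all solutions is exactly
such an optimization, and in the absence of zero divisors it is max-plus
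optimization. The counterexamples show that these levels are distinct, and
that projective completability has no comparable consequence.

Two questions remain. Linear equation systems express only affine constraints,
so our theorems do not cover them. It would be useful to know which restricted
families of constraints still force an objective. Also, the objective of
Theorem~\ref{thm:one} comes from a compactness argument, and we do not know
when it can be computed from the extension system.

\appendix
\section{Properties of copies}

Defining substitution by a constraint and a projection is a standard device of
algebraic logic \cite{HMT}. We check the rules used in the paper.

\begin{lem}\label{lem:copies}
In a system with constraints, let $X,Y,Z$ be pairwise disjoint, let
$d(\theta),d(\psi)\subseteq X$, and let $f:\Omega_Z\to\Omega_X$ and
$g:\Omega_Y\to\Omega_Z$.
\begin{enumerate}
\item Every solution of a product $\phi\times[A]$ restricts to a tuple of $A$.
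\item $\theta^f=\theta^{\pi\circ f}$, where $\pi$ is restriction to
$d(\theta)$.
\item $(\theta\times\psi)^f=\theta^f\times\psi^f$, and $[A]^f=[f^{-1}(A)]$ for
$A\subseteq\Omega_X$.
\item $(\theta^f)^g=\theta^{f\circ g}$.
\item If $d(\eta)=X$, $\eta=\eta\times[K]$ and $f$ is a bijection onto
$K\subseteq\Omega_X$, then $f(c_{\eta^f})=c_\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
1. If a solution $\x$ violated $A$, the solvable valuation
$\phi\times[A]\times[\{\x\}]$ would have an empty constraint as a factor. This
contradicts H3.

2. By \eqref{eq:comb} and H2, the projection of $\theta\times[\Gamma_f]$ to
$Z\cup d(\theta)$ is $\theta\times[\Gamma_{\pi\circ f}]$. Project further to
$Z$.

3. By H2, $\psi\times[\Gamma_f]=\psi^f\times[\Gamma_f]$. Hence, by
\eqref{eq:comb},
\[
(\theta\times\psi\times[\Gamma_f])\pr{Z}
=(\psi^f\times\theta\times[\Gamma_f])\pr{Z}=\psi^f\times\theta^f.
\]
By H1 and H2, $[A]^f=[A\bowtie\Gamma_f]\pr{Z}=[f^{-1}(A)]$.

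4. Let $\zeta=\theta\times[\Gamma_f]\times[\Gamma_g]$. By \eqref{eq:comb},
$\zeta\pr{Y\cup Z}=\theta^f\times[\Gamma_g]$. By \eqref{eq:comb}, H1 and H2,
$\zeta\pr{X\cup Y}=\theta\times[\Gamma_{f\circ g}]$. Project both to $Y$.

5. Let $\zeta=\eta\times[\Gamma_f]$, so that $\zeta\pr{Z}=\eta^f$. Since $f$ is
injective, \eqref{eq:comb} and H2 give $\zeta\pr{X}=\eta\times[K]=\eta$. By
part 1, $c_\zeta\subseteq\Gamma_f$. The claim follows from E1.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arrow} K.~J. Arrow. Rational choice functions and orderings.
\emph{Economica}, 26:121--127, 1959.

\bibitem{BCL} A.~Baril, M.~Couceiro and V.~Lagerkvist. New perspectives on
semiring applications to dynamic programming. arXiv:2512.03916, 2025.

\bibitem{Bellman} R.~E. Bellman. \emph{Dynamic Programming}. Princeton
University Press, 1957.

\bibitem{Bertele} U.~Bertel\`e and F.~Brioschi. \emph{Nonserial Dynamic
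Programming}. Academic Press, 1972.

\bibitem{Chernoff} H.~Chernoff. Rational selection of decision functions.
\emph{Econometrica}, 22:422--443, 1954.

\bibitem{Fuchs} L.~Fuchs. \emph{Partially Ordered Algebraic Systems}. Pergamon
Press, 1963.

\bibitem{Hammond} P.~J. Hammond. Consequentialist foundations for expected
utility. \emph{Theory and Decision}, 25:25--78, 1988.

\bibitem{HMT} L.~Henkin, J.~D. Monk and A.~Tarski. \emph{Cylindric Algebras,
Part I}. North-Holland, 1971.

\bibitem{HT} N.~Huntley and M.~C.~M. Troffaes. Subtree perfectness, backward
induction, and normal-extensive form equivalence for single agent sequential
decision making under arbitrary choice functions. arXiv:1109.3607, 2011.

\bibitem{Ibaraki} T.~Ibaraki. Representation theorems for equivalent
optimization problems. \emph{Information and Control}, 21:397--435, 1972.

\bibitem{KarpHeld} R.~M. Karp and M.~Held. Finite-state processes and dynamic
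programming. \emph{SIAM Journal on Applied Mathematics}, 15:693--718, 1967.

\bibitem{KW} J.~Kohlas and N.~Wilson. Semiring induced valuation algebras:
exact and approximate local computation algorithms. \emph{Artificial
Intelligence}, 172:1360--1399, 2008.

\bibitem{KLST} D.~H. Krantz, R.~D. Luce, P.~Suppes and A.~Tversky.
\emph{Foundations of Measurement, Volume I}. Academic Press, 1971.

\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{Mitten} L.~G. Mitten. Composition principles for synthesis of optimal
multistage processes. \emph{Operations Research}, 12:610--619, 1964.

\bibitem{PK} M.~Pouly and J.~Kohlas. \emph{Generic Inference: A Unifying Theory
for Automated Reasoning}. Wiley, 2011.

\bibitem{RCP} J.~Roca-Lacostena, J.~Cerquides and M.~Pouly. Sufficient and
necessary conditions for dynamic programming in valuation-based systems.
arXiv:1508.03523, 2015.

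\bibitem{Rosas} F.~E. Rosas, D.~Hyland and D.~Polani. Generalised Bellman
recurrence and three dualities in sequential decision-making.
arXiv:2607.18077, 2026.

\bibitem{SSTW} F.~Sandomirskiy, P.~H. Sung, O.~Tamuz and B.~Wincelberg. A
separability foundation for random coefficients logit. arXiv:2312.04827,
version of May 2026.

\bibitem{Shenoy} P.~P. Shenoy. Axioms for dynamic programming. In
A.~Gammerman, editor, \emph{Computational Learning and Probabilistic
Reasoning}. Wiley, 1996.

\end{thebibliography}
\end{document}
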